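# The Cost of Sharing Block Selection in Alternating Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Gaussian process (GP) by alternating projection requires solving many linear systems at once, and one greedy choice of block serves all of them at each step. We ask how much is lost by sharing this choice. In the worst-case contraction rate, the loss is less than a factor $\pi/2$ for every kernel matrix and every partition, and we find the exact constant for each number of right-hand sides. It follows that the greedy rate never exceeds that of the best fixed sampling distribution by more than a factor $\pi/2$. For random right-hand sides, we compare with an oracle that schedules each system separately. With $l$ Rademacher probes and $m$ blocks, sharing can multiply the number of updates by order $\min\{l,\log m\}$, and at fixed accuracy by no more. With probes drawn from the GP itself, the factor is independent of $l$, $m$ and the kernel matrix.

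## 1 INTRODUCTION

| Right-hand sides | Slowdown caused by sharing | Result |
|---|---|---|
| Worst case | at most $1/c_l<\pi/2$, sharp for every $l$ | Theorem 1 |
| Rademacher probes | $O(\min\{l,\log m\})$, sharp | Theorems 3 and 4 |
| Samples from $\mathcal N(0,K)$ | independent of $l$, $m$ and $K$ | Theorem 3 |

**Table 1:** Sharing one sequence of blocks among $l$ systems, with $m$ blocks to choose from. The first row compares contraction rates. The other rows compare numbers of updates, allowing a fixed additive slack in the relative error.

A stochastic gradient of the GP marginal likelihood is computed from a batched system $KW=B$, whose columns hold the labels and several random probes. Wu et al. (2024) solve it by alternating projection. Each update evaluates one block of kernel columns and applies it to the whole batch, so all right-hand sides must use the same block. Their algorithm takes the block whose residual has the largest Frobenius norm.

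Wu et al. point out that this differs from running the greedy Gauss–Southwell rule on each column, but they do not quantify the difference. Their convergence proof bounds the largest block residual by the average one, which gives the same guarantee as uniform sampling. For a single column, the greedy guarantee can be better than that by a factor of order $m$ (Nutini et al., 2015, 2022).

One might expect this advantage to vanish in a large batch, since different columns prefer different blocks. The direct argument follows the column with the largest error and loses a factor $l$. We determine the true loss.

**Contributions.** We prove that the shared rule retains more than $2/\pi$ of the single-column rate, with the optimal constant for each $l$. For the 16 columns used by Wu et al., the loss is below a factor 1.53. When residuals are whitened by the cached Cholesky factors, we show that the shared rule halves the error of any batch within seven times the number of updates that an oracle needs on the hardest single column. For random columns, we prove matching upper and lower bounds for Rademacher probes and a dimension-free bound for GP samples. Table 1 summarizes the results.

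## 2 SETUP AND BACKGROUND

**Notation.** Let $K\in\mathbb R^{n\times n}$ be positive definite, and let $\mathcal P$ partition $[n]$ into $m$ blocks. For $I\in\mathcal P$, the matrix $R_I$ consists of the rows of $R$ indexed by $I$, and $E_I$ consists of those rows of the identity $E$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|W\|_K^2=\operatorname{tr}(W^\top KW)$. For a random scalar, vector or matrix, $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$.

**Alternating Projection.** Let $B\in\mathbb R^{n\times l}$ and $W^*=K^{-1}B$. The solver starts at $W^{(0)}=0$ and maintains the residual $R=B-KW$. An update on block $I$ adds $K_{I,I}^{-1}R_I$ to $W_I$. Superscripts count updates, so an epoch is $m$ steps. A *schedule* is a sequence of blocks.

An update maps the error $X=K^{1/2}(W^*-W)$ to $X-P_IX$, where
$$P_I=K^{1/2}E_I^\top K_{I,I}^{-1}E_IK^{1/2}$$
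is an orthogonal projection. The squared error and its decrease are therefore
$$\|X\|^2=\operatorname{tr}(R^\top K^{-1}R),\qquad \|P_IX\|^2=\operatorname{tr}(R_I^\top K_{I,I}^{-1}R_I).\tag{1}$$

**Block Selection.** A *greedy rule* fixes invertible matrices $D_I$ and selects a block that maximizes the score $\|D_IR_I\|$, breaking ties arbitrarily. Two choices matter here.

- The rule of Wu et al. takes each $D_I$ to be the identity.
- The *whitened rule* takes $D_I=K_{I,I}^{-1/2}$ and so maximizes the decrease in (1). It is the batched form of the Gauss–Southwell-Quadratic rule of Nutini et al. (2022).

With cached Cholesky factors and blocks of size $b$, the whitened scores cost $O(nbl)$ operations, the same order as the residual update. The two rules coincide for singleton blocks when $K$ has constant diagonal.

**Contraction Rates.** The worst-case rate of a greedy rule on $l$ columns is
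$$\gamma_l=\min\left\{\frac{\operatorname{tr}(R_I^\top K_{I,I}^{-1}R_I)}{\operatorname{tr}(R^\top K^{-1}R)}\;:\;0\ne R\in\mathbb R^{n\times l},\ I\text{ has maximal score for }R\right\}.\tag{2}$$
Thus $1-\gamma_l$ is the best bound on the factor by which one update multiplies the squared error. Appending zero columns shows that $\gamma_1\ge\gamma_2\ge\cdots$.

**Two Norms.** The space $\mathbb R^n$ is the direct sum of the ranges of the $P_I$. Hence every matrix $F$ with $n$ rows has a unique decomposition $F=\sum_IF^I$ with $P_IF^I=F^I$. The norms
$$|F|_1=\sum_I\|F^I\|,\qquad |Y|_\infty=\max_I\|P_IY\|$$
are dual to each other. The squared lengths of the updates add up to the total decrease in squared error. By Cauchy–Schwarz, every schedule therefore satisfies
$$|X^{(0)}-X^{(t)}|_1^2\le t\,\big(\|X^{(0)}\|^2-\|X^{(t)}\|^2\big).\tag{3}$$

**Random Right-Hand Sides.** Suppose the columns of $B$ are independent copies of a vector $z$ with $0<\mathbb E\|z\|^2<\infty$. An *oracle* sees $z$ and applies the best schedule of length $T$ to the error $x=K^{-1/2}z$, leaving the error $x_{\rm opt}$. We compare
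$$\operatorname{opt}(T)=\frac{\operatorname{rms}(x_{\rm opt})}{\operatorname{rms}(x)}\qquad\text{with}\qquad \operatorname{err}_l(t)=\frac{\operatorname{rms}(X^{(t)})}{\operatorname{rms}(X^{(0)})},$$
where $X^{(t)}$ is produced by the whitened rule shared among $l$ columns.

## 3 METHOD

**High Level Approach.** We use two reductions between a batch and a single column. The first turns a hard batch into a hard column. The second turns the oracle's separate schedules into one approximation that serves all columns. Both are proved in Appendix A.

**Rounding a Batch to a Column.** A random linear combination of the columns would change the scores, and with them the selected block. We need a random column that keeps every score exactly. Let $\theta$ be uniform on the unit sphere of $\mathbb R^l$, and define
$$c_l=l\,(\mathbb E|\theta_1|)^2=\frac l\pi\left(\frac{\Gamma(l/2)}{\Gamma((l+1)/2)}\right)^2 .$$
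For example, $c_1=1$, $c_2=8/\pi^2$, $c_3=3/4$ and $c_{16}\approx0.657$. For a standard Gaussian $g\in\mathbb R^l$, we have $c_l=2l/(\pi(\mathbb E\|g\|)^2)$. Hence $c_l>2/\pi$ and $c_l\to2/\pi$.

**Lemma 1.** *For every $R\in\mathbb R^{n\times l}$ there is a random vector $r\in\mathbb R^n$ such that*

1. *$\|D_Ir_I\|=\|D_IR_I\|$ almost surely, for every $I\in\mathcal P$;*
2. *$\mathbb E[r_Ir_I^\top]=R_IR_I^\top$ for every $I\in\mathcal P$;*
3. *$\mathbb E[rr^\top]\succeq c_lRR^\top$.*

These properties control the selected block, the numerator and the denominator in (2), respectively.

**Linearizing the Oracle.** By (3), the oracle approximates $x$ by a vector of small $|\cdot|_1$ norm. This vector depends nonlinearly on $x$ and may use different blocks for different samples. The next lemma replaces it by a linear function of the underlying randomness.

**Lemma 2.** *Let $z=\Phi g$ for a fixed matrix $\Phi\ne0$, and put $C=K^{-1/2}\Phi$. There is a deterministic matrix $F$ with*
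$$|F|_1\le\sqrt{LT}\,\|C\|,\qquad \|C-F\|\le(\operatorname{opt}(T)+\delta)\,\|C\|$$
*in each of the following cases.*

1. *The entries of $g$ are i.i.d. standard Gaussian or Rademacher, $L=4\log(2m)$ and $\delta=0$.*
2. *The vector $g$ is standard Gaussian, $\Phi=K^{1/2}$, $L=(1+u)^2$ and $\delta=1.2\sqrt{m/n}\,e^{-u^2/4}$, where $u\ge0$ is arbitrary.*

The logarithm in the first case comes from a maximum over $m$ blocks. In the second case the error is isotropic. We can then condition on all $m$ blocks being of typical size, at the price of a small relative perturbation.

## 4 CONVERGENCE

### 4.1 Worst-Case Right-Hand Sides

**Theorem 1.** *For every $K$, every partition and every greedy rule,*
$$\tfrac2\pi\,\gamma_1< c_l\,\gamma_1\le\gamma_l\le\gamma_1 .$$
*In particular, every batch satisfies*
$$\|W^{(t)}-W^*\|_K^2\le \exp(-2\gamma_1t/\pi)\,\|W^*\|_K^2 .$$
*For each $l$ the constant $c_l$ is optimal, already for the rule of Wu et al. with singleton blocks and constant diagonal.*

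Wu et al. prove $\gamma_l\ge1/(m\kappa')$ for their rule, where $\kappa'=\max_I\lambda_{\max}(K_{I,I})/\lambda_{\min}(K)$. That estimate can be off by a factor of order $m$. For example, use singleton blocks and let $K$ equal the identity except for $K_{12}=K_{21}=1-\delta$, with $\delta>0$ small. Then $m\kappa'=n/\delta$, whereas $1/\gamma_1=2/\delta+n-2$. Theorem 1 transfers every single-column bound on $\gamma_1$ to batches of any size.

We next compare with rules that need not be greedy. Sampling blocks independently from a distribution $p$ has worst-case expected rate $\lambda_{\min}(\sum_Ip_IP_I)$. Let $\gamma_{\rm rand}$ be the maximum of this rate over $p$. Let $T_*$ be the least integer such that every single right-hand side has a schedule of length $T_*$ that halves its $K$-norm error.

**Theorem 2.** *The whitened rule has the following properties.*

1. *For $l\ge n$, we have $\gamma_l=\gamma_{\rm rand}$. Consequently,*
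$$\gamma_{\rm rand}\le\gamma_1\le\tfrac\pi2\,\gamma_{\rm rand},$$
*and the constant $\pi/2$ is optimal.*
2. *Every batch satisfies*
$$\|W^{(t)}-W^*\|_K^2\le\exp\!\Big(-\frac{2t}{3\pi T_*}\Big)\|W^*\|_K^2 .$$
*In particular, $7T_*$ updates halve its error.*

The first part explains why sharing is cheap. Up to a factor $\pi/2$, the worst-case advantage of greedy selection comes from visiting each block with a suitable frequency. These frequencies depend on $K$ and the partition, but not on the right-hand side.

The second part shows that one-step rates govern running times. Neither lookahead nor separate schedules can improve the worst-case halving time by more than a factor 7.

Theorem 2 relies on the ranges of the $P_I$ being linearly independent. For projections onto the vectors of a fine net of the sphere in $\mathbb R^d$, as in an overdetermined Kaczmarz method, the greedy rate is close to 1. Every sampling rate is then at most $1/d$, by taking traces.

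### 4.2 Random Right-Hand Sides

Typical probes may be much easier than the hardest right-hand side. We therefore compare with the oracle on the same distribution.

**Theorem 3.** *Let $l,t,T\ge1$.*

1. *For every distribution of $z$,*
$$\operatorname{err}_l(t)\le\operatorname{opt}(T)+\Big(\frac{lT}{3t}\Big)^{1/6}.$$
2. *If $z$ is a linear image of a standard Gaussian or Rademacher vector, then*
$$\operatorname{err}_l(t)\le\operatorname{opt}(T)+\Big(\frac{4\log(2m)\,T}{3t}\Big)^{1/6}.$$
3. *If $z\sim\mathcal N(0,K)$, then for every $u\ge0$,*
$$\operatorname{err}_l(t)\le\operatorname{opt}(T)+\Big(\frac{(1+u)^2\,T}{3t}\Big)^{1/6}+1.2\sqrt{\frac mn}\;e^{-u^2/4}.$$

The baseline is the first bound with $l=1$, where nothing is shared. For GP samples and blocks of size $b$, the third bound with $u=0$ gives this same guarantee for any number of columns, plus an additive $1.2/\sqrt b$. For the block sizes 500 to 6000 used by Wu et al., the extra term lies between 0.015 and 0.054.

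For arbitrary block sizes and $0<\delta<1$, take $u=2\sqrt{\log(2/\delta)}$. The shared rule then reaches error $\operatorname{opt}(T)+2\delta$ in $O(\delta^{-6}\log(2/\delta)\,T)$ updates, with an absolute implied constant.

The law $\mathcal N(0,K)$ is that of the centered labels under the GP model. It is also the law that the probes of the pathwise gradient estimator are designed to have (Lin et al., 2024). For the Rademacher probes of Wu et al., no dimension-free bound exists.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every integer $d\ge4$, there are an integer $T$ and a positive definite $K$ with constant diagonal and order $n\le10^9\cdot4^d$ such that, for singleton blocks and Rademacher right-hand sides:*

1. *the Gauss–Southwell rule on a single column has $\operatorname{err}_1(T)\le1/4$;*
2. *for every $l\ge d$, any shared schedule of length $t$ with $\operatorname{rms}(X^{(t)})\le\frac12\operatorname{rms}(X^{(0)})$ has $t\ge c\,d\,T$, even if the schedule depends on the whole batch.*

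Here $\log m=O(d)$, so the factor $\min\{l,4\log(2m)\}$ in Theorem 3 has the optimal order. Since the lower bound covers all shared schedules, a better selection rule cannot remove this factor.

## 5 RELATED WORK

Nutini et al. (2015, 2022) analyze greedy coordinate and block selection through strong convexity in the $\ell_1$ norm and in mixed norms. Frommer and Szyld (2022) derive matching spectral bounds for greedy and randomized relaxation. Gower and Richtárik (2015) optimize the sampling distribution by semidefinite programming. Closest to Theorem 2, Gower et al. (2019, Lemma 6) prove $\gamma_{\rm rand}\le\gamma_1$ for general sketch-and-project methods. Our result is the sharp reverse inequality for positive definite systems with a fixed partition.

The constant $\pi/2$ is that of the positive semidefinite Grothendieck inequality (Grothendieck, 1953; Rietz, 1974; Nesterov, 1998). The refinement $c_l$ appears in Briët et al. (2010). For singleton blocks and constant diagonal, we identify $1/\gamma_l$ with their rank-constrained problem for a multiple of $K^{-1}$, and the inequality in Theorem 1 is then theirs. Our extremal matrices adapt Grothendieck's spherical example. Lemma 1 extends sign rounding to blocks while preserving both the scores and the diagonal blocks of $RR^\top$. The rule of Wu et al. requires both, because it selects in one norm and makes progress in another.

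The whitened rule is a form of simultaneous matching pursuit (Lutoborski and Temlyakov, 2003; Tropp et al., 2006). The exponent $1/6$ is due to DeVore and Temlyakov (1996), and Lemma 3 below is their argument with a remainder term. The new step in Theorem 3 is Lemma 2. Its second case borrows an idea from discrepancy theory: a body defined by few symmetric constraints has large Gaussian measure, so a Gaussian point lies near it (Gluskin, 1989; Rothvoss, 2017).

## 6 CONCLUSION

Sharing a greedy block choice costs less than a factor $\pi/2$ in the worst-case rate, and this constant is optimal. On random right-hand sides, the cost can be logarithmic in the number of blocks for Rademacher probes, while it is dimension-free for GP samples.

All errors here are measured in the $K$-norm, and each probe distribution is compared with its own oracle. Theorem 1 covers the rule of Wu et al. for all block sizes. The oracle comparisons use the whitened rule, which is generally different for larger blocks. We do not know the optimal dependence on the accuracy slack in Theorem 3.

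## References

- J. Briët, F. M. de Oliveira Filho and F. Vallentin (2010). The positive semidefinite Grothendieck problem with rank constraint. *ICALP*. arXiv:0910.5765.
- R. DeVore and V. Temlyakov (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.
- A. Frommer and D. Szyld (2022). On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757.
- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.
- R. Gower, D. Molitor, J. Moorman and D. Needell (2019). Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604.
- R. Gower and P. Richtárik (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- A. Grothendieck (1953). Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* 8.
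- S. Kwapień (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- J. A. Lin, S. Padhy, B. Mlodozeniec, J. Antorán and J. M. Hernández-Lobato (2024). Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. arXiv:2405.18457.
- A. Lutoborski and V. Temlyakov (2003). Vector greedy algorithms. *J. Complexity* 19.
- Y. Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.
- J. Nutini, I. Laradji and M. Schmidt (2022). Let's make block coordinate descent converge faster. *JMLR* 23.
- R. Rietz (1974). A proof of the Grothendieck inequality. *Israel J. Math.* 19.
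- T. Rothvoss (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- J. Tropp, A. Gilbert and M. Strauss (2006). Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing* 86.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- K. Wu, J. Wenger, H. Jones, G. Pleiss and J. R. Gardner (2024). Large-scale Gaussian processes via alternating projection. *AISTATS*. arXiv:2310.17137.

# Supplementary Material

## A Proofs of the Two Reductions

**Proof of Lemma 1.** Draw one vector $\theta$ uniformly from the unit sphere of $\mathbb R^l$, and put $a=\mathbb E|\theta_1|$. For each block, take a singular value decomposition $D_IR_I=\sum_k s_ku_kv_k^\top$ and define
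$$r_I=D_I^{-1}\sum_k s_k\operatorname{sign}(v_k^\top\theta)\,u_k .$$
The $u_k$ are orthonormal, which gives the first property.

Reflecting $\theta$ in the hyperplane $v_k^\perp$ reverses the $k$-th sign and fixes the other signs of that block. The signs within a block are therefore uncorrelated, which gives the second property.

By rotation invariance, $\mathbb E[\operatorname{sign}(v^\top\theta)\,\theta]=av$ for every unit vector $v$. Thus $\mathbb E[r\theta^\top]=aR$. Since $\mathbb E[\theta\theta^\top]$ is $1/l$ times the identity,
$$0\preceq\mathbb E\big[(r-laR\theta)(r-laR\theta)^\top\big]=\mathbb E[rr^\top]-la^2RR^\top .$$
This is the third property. ∎

The next proof uses three known facts about the standard Gaussian measure $\mu$.

- **(G1)** If $S_1,S_2$ are closed, convex and symmetric about the origin, then $\mu(S_1\cap S_2)\ge\mu(S_1)\mu(S_2)$ (Royen, 2014).
- **(G2)** If $\mu(S)>0$, there is a coupling of $g\sim\mu$ and $g'\sim\mu(\cdot\mid S)$ with $\mathbb E\|g-g'\|^2\le2\log(1/\mu(S))$ (Talagrand, 1996).
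- **(G3)** The median of a convex function is at most its mean (Kwapień, 1994). A $\lambda$-Lipschitz function exceeds its median by more than $u\lambda$ with probability at most $\frac12e^{-u^2/2}$, by Gaussian isoperimetry (see Ledoux, 2001).

**Proof of Lemma 2.** By the minimax theorem,
$$\min_{|F|_1\le\Lambda}\|C-F\|=\max_{\|Y\|\le1}\big(\langle Y,C\rangle-\Lambda|Y|_\infty\big).$$
It therefore suffices to prove, for each fixed $Y$ with $0<\|Y\|\le1$, that
$$\langle Y,C\rangle\le\|C\|\big(\operatorname{opt}(T)+\delta+\sqrt{LT}\,|Y|_\infty\big).\tag{4}$$

The initial error $x=Cg$ has $\operatorname{rms}(x)=\|C\|$, and (3) gives $|x-x_{\rm opt}|_1\le\sqrt T\|x\|$. Split $x$ into $x_{\rm opt}$ and $x-x_{\rm opt}$ and apply Cauchy–Schwarz. For any square-integrable vector $y$ coupled with $g$, this gives
$$\mathbb E\langle y,x\rangle\le\|C\|\big(\operatorname{opt}(T)\operatorname{rms}(y)+\sqrt T\operatorname{rms}(|y|_\infty)\big).\tag{5}$$
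Note also that $\langle Y,C\rangle=\mathbb E\langle Yg,x\rangle$ and $\operatorname{rms}(Yg)\le1$.

*Case 1.* Let $A$ be a matrix with $\|A\|\le1$ and squared singular values $\lambda_k$. Let $\xi$ be an independent standard Gaussian vector. Both laws of $g$ satisfy $\mathbb Ee^{v^\top g}\le e^{\|v\|^2/2}$, so
$$\mathbb Ee^{\|Ag\|^2/4}=\mathbb Ee^{\xi^\top Ag/\sqrt2}\le\mathbb Ee^{\|A^\top\xi\|^2/4}=\prod_k(1-\lambda_k/2)^{-1/2}\le\sqrt2 .$$
Apply this to $A=P_IY/|Y|_\infty$, sum over $I$, and use Jensen's inequality. The result is
$$\mathbb E|Yg|_\infty^2\le4\log(2m)\,|Y|_\infty^2 .$$
Now (5) with $y=Yg$ proves (4).

*Case 2.* Here $x=g$ and $\|C\|=\sqrt n$. Define
$$S_I=\{g:\|P_IYg\|\le(1+u)|Y|_\infty\},\qquad S=\bigcap_{I\in\mathcal P}S_I .$$
The function $g\mapsto\|P_IYg\|$ is $|Y|_\infty$-Lipschitz. Its square is convex with mean at most $|Y|_\infty^2$. By (G3), its median is at most $|Y|_\infty$, and $\mu(S_I)\ge1-q$ with $q=\frac12e^{-u^2/2}$.

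Since $1-q\ge4^{-q}$ on $[0,\frac12]$, (G1) gives
$$\log(1/\mu(S))\le m\,e^{-u^2/2}\log2 .$$
Take $g'$ from (G2). As $\sqrt{2\log2}<1.2$, we have $\operatorname{rms}(g-g')\le\delta\sqrt n$.

Apply (G1) to $S$ and the sets $\{g:\|Yg\|\le\tau\}$ for $\tau>0$. This shows that $\|Yg'\|$ is stochastically dominated by $\|Yg\|$, so $\operatorname{rms}(Yg')\le1$. By construction, $|Yg'|_\infty\le(1+u)|Y|_\infty$. Finally,
$$\langle Y,C\rangle=\mathbb E\langle Yg',x\rangle+\mathbb E\langle g-g',Y^\top g\rangle .$$
Bound the first term by (5). The second is at most $\operatorname{rms}(g-g')\,\|Y\|\le\delta\|C\|$. This proves (4). ∎

## B Proofs of the Convergence Bounds

**Lemma 3.** *For every matrix $F$ of the same size as $X^{(0)}$ and every $t\ge1$, the whitened rule satisfies*
$$\|X^{(t)}\|\le\|X^{(0)}-F\|+\Big(\frac{|F|_1^2\,\|X^{(0)}\|^4}{3t}\Big)^{1/6}.$$
*If $X^{(0)}$ and $F$ are random and $\rho=\operatorname{rms}(X^{(0)})$, then*
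$$\frac{\operatorname{rms}(X^{(t)})}{\rho}\le\frac{\operatorname{rms}(X^{(0)}-F)}{\rho}+\Big(\frac{\mathbb E|F|_1^2}{3t\rho^2}\Big)^{1/6}.\tag{6}$$

**Proof.** Put
$$h=\|X^{(0)}-F\|,\quad\rho_j=\|X^{(j)}\|,\quad y_j=\rho_j-h,\quad a_j=|X^{(j)}|_\infty,\quad\Lambda_j=|F|_1+\sum_{i<j}a_i .$$
We may assume $y_t>0$. Then $y_j>0$ for all $j\le t$, and $F\ne0$.

The matrix $X^{(j)}$ is the sum of $X^{(0)}-F$ and a matrix of $|\cdot|_1$ norm at most $\Lambda_j$. Taking the inner product with $X^{(j)}$ gives $\rho_j^2\le h\rho_j+a_j\Lambda_j$, that is,
$$\rho_jy_j\le a_j\Lambda_j.\tag{7}$$
The whitened rule has $\rho_{j+1}^2=\rho_j^2-a_j^2$. Together with (7), this yields
$$y_{j+1}\le y_j-\frac{a_j^2}{2\rho_j}\le y_j\,e^{-a_j/(2\Lambda_j)}.$$
Since $\Lambda_{j+1}\le\Lambda_je^{a_j/\Lambda_j}$, the product $y_j^2\Lambda_j$ is nonincreasing. It is thus at most $\rho_0^2\Lambda_0$. Using (7) again,
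$$\frac{a_j}{\Lambda_j}\ge\frac{y_j^2}{\Lambda_j^2}\ge\frac{y_j^6}{\rho_0^4\Lambda_0^2}.$$
Therefore
$$y_{j+1}^{-6}\ge y_j^{-6}\Big(1+\frac{3a_j}{\Lambda_j}\Big)\ge y_j^{-6}+\frac3{\rho_0^4\Lambda_0^2}.$$
Summing over $j<t$ proves the first claim. For (6), use the triangle inequality for rms and Hölder's inequality $\mathbb E[\Lambda_0^{2/3}\rho_0^{4/3}]\le(\mathbb E\Lambda_0^2)^{1/3}(\mathbb E\rho_0^2)^{2/3}$. ∎

**Proof of Theorem 1.** The minimum in (2) is attained and positive, by homogeneity and compactness. Let $I$ have maximal score for $R\ne0$, and take $r$ from Lemma 1. By the first property, $I$ also has maximal score for $r$. Hence, almost surely,
$$r_I^\top K_{I,I}^{-1}r_I\ge\gamma_1\,r^\top K^{-1}r .$$
Taking expectations and using the other two properties gives
$$\operatorname{tr}(R_I^\top K_{I,I}^{-1}R_I)\ge c_l\gamma_1\operatorname{tr}(R^\top K^{-1}R).$$
Thus $\gamma_l\ge c_l\gamma_1$. The convergence bound follows by applying this at each update.

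For optimality, fix $l$ and let $n$ be a multiple of $l$. Form $U\in\mathbb R^{n\times l}$ by stacking $n/l$ independent uniformly random orthogonal matrices. Its rows $u_i$ are unit vectors, and $\Pi=(l/n)UU^\top$ is an orthogonal projection with constant diagonal.

For every unit vector $v$, the law of large numbers gives $\frac1n\sum_i|u_i^\top v|\to\sqrt{c_l/l}$ almost surely as $n\to\infty$. These functions of $v$ are 1-Lipschitz, so the convergence is almost surely uniform on the sphere. Fix such an outcome.

For $0<\delta<1$, set $K=E-(1-\delta)\Pi$. This matrix has a constant diagonal $k_0$, and $K^{-1}=E+(\delta^{-1}-1)\Pi$. With singleton blocks, (2) becomes
$$\frac1{k_0\gamma_l}=\max\{\operatorname{tr}(R^\top K^{-1}R):\text{every row of }R\in\mathbb R^{n\times l}\text{ has norm at most }1\}.$$
The choice $R=U$ gives $1/(k_0\gamma_l)\ge n/\delta$. For a single column $r\in[-1,1]^n$,
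$$r^\top K^{-1}r\le n+\frac l{n\delta}\Big(\max_{\|v\|=1}\sum_i|u_i^\top v|\Big)^2=n+\frac n\delta\,(c_l+o(1)).$$
Hence $\gamma_l/\gamma_1\le c_l+\delta+o(1)$. Let $n\to\infty$ and $\delta\to0$. ∎

**Proof of Theorem 2.** For the whitened rule, $\gamma_l=\min_{\|X\|=1}|X|_\infty^2$. When $l\ge n$, the matrix $Z=XX^\top$ ranges over all positive semidefinite matrices of trace one. The minimax theorem gives
$$\gamma_l=\min_Z\max_p\sum_Ip_I\langle P_I,Z\rangle=\max_p\lambda_{\min}\Big(\sum_Ip_IP_I\Big)=\gamma_{\rm rand}.$$
The inequalities in the first part now follow from Theorem 1. So does the optimality of $\pi/2$, because $\gamma_{\rm rand}\le\gamma_l$ for every $l$ and $c_l\to2/\pi$.

For the second part, choose a unit vector $x$ with $|x|_\infty^2=\gamma_1$. Some schedule of length $T_*$ takes $x$ to a vector $x'$ of norm $\rho\le1/2$. By (3),
$$1-\rho\le\langle x,x-x'\rangle\le|x|_\infty\,|x-x'|_1\le\sqrt{\gamma_1T_*(1-\rho^2)} .$$
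Thus $\gamma_1T_*\ge(1-\rho)/(1+\rho)\ge1/3$. Substitute this into Theorem 1 and note that $\frac{3\pi}2\log4<7$. ∎

**Proof of Theorem 3.** For the first part, let $x_j$ be the $j$-th column of $X^{(0)}$, and let the $j$-th column of $F$ be $x_j-(x_j)_{\rm opt}$. Then $\operatorname{rms}(X^{(0)}-F)=\operatorname{opt}(T)\operatorname{rms}(X^{(0)})$. By (3),
$$|F|_1\le\sqrt T\sum_j\|x_j\|\le\sqrt{lT}\,\|X^{(0)}\|.$$
Now apply (6).

For the other parts, write $X^{(0)}=CG$, where the columns of $G$ are independent copies of $g$, and take $F$ from Lemma 2. Every fixed matrix $A$ satisfies $\operatorname{rms}(AG)=\sqrt l\,\|A\|$. Hence $\rho=\operatorname{rms}(X^{(0)})=\sqrt l\,\|C\|$, and
$$\operatorname{rms}(X^{(0)}-FG)\le(\operatorname{opt}(T)+\delta)\rho,\qquad\operatorname{rms}(|FG|_1)\le\sum_I\operatorname{rms}(F^IG)\le\sqrt{LT}\,\rho .$$
Apply (6) with $FG$ in place of $F$. ∎

## C The Lower Bound for Rademacher Probes

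In the construction, nearly all of the error comes from the first $d$ entries of the probe. Each of their $2^d$ sign patterns has its own group of auxiliary coordinates. A single column needs only its own group, while a batch has to generate on the order of $d$ independent directions. The groups are large so that their own probe entries average out.

**Proof of Theorem 4.**

*The matrix.* Put $\epsilon=0.01$, $M=2^d$, $k=M/\epsilon^4$ and $n=d+Mk$. Let the columns $v_1,\dots,v_M$ of $V$ list the vectors of $\{\pm1\}^d$.

Write $w=(h,p)\in\mathbb R^d\times\mathbb R^{Mk}$, and split $p$ into $M$ groups of $k$ entries. Let $s\in\mathbb R^M$ contain the group sums. Let $p^\circ$ be $p$ with each group's mean subtracted.

Choose $0<\eta\le\epsilon$ so small that $N=\sqrt d/\eta$ satisfies $\epsilon N\ge2\sqrt{Mk}$, and put $\alpha=\epsilon/N$. Define $K$ by
$$\|w\|_K^2=\eta^2\|h\|^2+\|h-Vs/d\|^2+\alpha^2\|s\|^2+\beta^2\|p^\circ\|^2 .\tag{8}$$
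Its diagonal entries are $1+\eta^2$ on $h$ and $1/d+\alpha^2+\beta^2(1-1/k)$ on $p$. Choose $\beta>0$ to make them equal. Since $d\ge4$ and $\alpha\le\eta$, we have $\beta\ge1/2$. The form (8) is positive definite.

*An approximate solution.* Let $z=(z_h,z_p)$ be a Rademacher vector, and let $j$ be the index with $z_h=v_j$. Define $\hat w$ by
$$\hat h=z_h/\eta^2,\qquad\hat s=N^2e_j,\qquad\hat p^\circ=0 .$$
Then $\hat h=V\hat s/d$. Also $\|\hat w\|_K^2=(1+\epsilon^2)N^2$ and $\sum_i|\hat w_i|=2N^2$.

Let $\bar z\in\mathbb R^M$ contain the group means of $z_p$, and let $w^*=K^{-1}z$. For every $w$,
$$(w^*-\hat w)^\top Kw=\bar z^\top s+z_p^\top p^\circ-\epsilon^2s_j .$$
By (8), $\|s\|\le\|w\|_K/\alpha$ and $\|p^\circ\|\le2\|w\|_K$. Therefore
$$\|w^*-\hat w\|_K\le(\|\bar z\|+\epsilon^2)/\alpha+2\sqrt{Mk}.$$
Since $\mathbb E\|\bar z\|^2=M/k=\epsilon^4$, we obtain
$$\operatorname{rms}(\|w^*-\hat w\|_K)\le0.03N,\qquad0.97N\le\operatorname{rms}(\|w^*\|_K)\le1.04N.\tag{9}$$

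*A single column.* Here the Gauss–Southwell rule coincides with the whitened rule. The vector $F=K^{1/2}\hat w$ has $|F|_1=2N^2\sqrt{1+\eta^2}\le3N^2$. With $T=\lceil10^5N^2\rceil$, (6) and (9) give
$$\operatorname{err}_1(T)\le\frac{0.03}{0.97}+\Big(\frac{3N^2}{0.97^2\,T}\Big)^{1/6}<\frac14 .$$

*A shared schedule.* Let $l\ge d$. Suppose a shared schedule of length $t$ produces $W$ with relative rms error at most $1/2$. Let $H\in\mathbb R^{d\times l}$ and $S\in\mathbb R^{M\times l}$ collect the vectors $h$ and $s$ of its columns. Let $Z\in\mathbb R^{d\times l}$ collect the vectors $z_h$, and let $\hat W$ collect the approximate solutions. By (9),
$$\operatorname{rms}(\|W-\hat W\|_K)\le(0.52+0.03)N\sqrt l .$$

Put $Q=\eta^2VS/d$. Then
$$Z-Q=\eta^2(\hat H-H)+\eta^2(H-VS/d).$$
Since $\hat H=V\hat S/d$, the first two terms of (8) give $\|Z-Q\|\le(\eta+\eta^2)\|W-\hat W\|_K$. Hence $\operatorname{rms}(Z-Q)\le0.6\sqrt{dl}$. As $\|Z\|^2=dl$,
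$$\mathbb E\langle Z,Q\rangle\ge0.4\,dl.\tag{10}$$

For an upper bound, each row $S_j$ is the sum of the rows of $W$ in group $j$. The diagonal of $K$ is at least one, so (3) gives
$$\sum_j\|S_j\|\le|K^{1/2}W|_1\le\sqrt t\,\|W^*\|_K .$$
Consequently,
$$\langle Z,Q\rangle=\frac{\eta^2}d\sum_jv_j^\top ZS_j^\top\le\frac{\eta^2}{\sqrt d}\,\|Z\|_{\rm op}\sqrt t\,\|W^*\|_K .$$
A $d\times l$ Rademacher matrix with $l\ge d$ satisfies $\operatorname{rms}(\|Z\|_{\rm op})\le C_0\sqrt l$ for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). By Cauchy–Schwarz and (9),
$$\mathbb E\langle Z,Q\rangle\le1.04\,C_0\,\eta\,l\sqrt t .$$
Comparing with (10) gives $t\ge c'd^2/\eta^2=c'dN^2$ for an absolute constant $c'>0$. Since $T\le2\cdot10^5N^2$, this proves $t\ge c\,d\,T$. ∎
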